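\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rema}[theo]{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\1{\mathbf{1}}
\def\w{\omega}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\def\ts{\theta^{\star}}
\def\ns{\nu^{\star}}

\begin{document}

\title{Zero mobility of diffusive planar random walks in a regular parametric random environment, at any strength of disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
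We study a nearest neighbour random walk on $\Z^2$ in an elliptic i.i.d.\ environment, with no smallness, symmetry or reversibility condition. Assuming that the walk satisfies an annealed invariance principle for one law of the environment, we prove that every elliptic law within a small Hellinger distance $h$ of it has speed at most $Ch/\sqrt{\log(1/h)}$. In a parametric model that is Lipschitz for the Hellinger distance, diffusivity and a non-zero linear response are therefore incompatible, so the Einstein relation cannot hold. Without assuming an invariance principle, we also prove a rigidity theorem: if the walk has an absolutely continuous invariant probability and harmonic coordinates with finite energy and sublinear corrector, then the environment is balanced. Both results come from information inequalities of Cram\'er-Rao type.
\end{abstract}

\section{Introduction}

A random walk in a random environment (RWRE) describes a particle moving in a frozen heterogeneous medium. The problem of learning the law of the medium from one path was raised by Adelman and Enriquez~\cite{AE}. In dimension one, Comets et al.~\cite{CFLLM} introduced a maximum likelihood estimator. Falconnet, Loukianova and Matias~\cite{FLM} proved that it attains the Cram\'er-Rao bound in the ballistic regime, and compared it with a naive estimator obtained by inverting the formula for the speed. Sub-ballistic and nonparametric results followed in~\cite{FGL,DL}.

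Here we read that comparison in the opposite direction, in the plane. No estimator built on the displacement can beat the Cram\'er-Rao bound, so the speed cannot depend much on a parameter about which the path says little. Formally,
\begin{equation}\label{eq:CR}
|\partial_\theta \EE^\theta X_n|^2\le \mathrm{Var}^\theta(X_n)\, I_n(\theta),
\end{equation}
and the Fisher information $I_n$ is at most a constant times the mean number of visited sites. If the variance is of order $n$ and the walk visits about $n/\log n$ sites, then $\partial_\theta \EE^\theta X_n/n$ tends to zero.

The derivative of the speed with respect to a small force is called the \emph{mobility}, and the Einstein relation identifies it with the diffusion constant. This relation has been proved in reversible media~\cite{LR,GMP,BX} and in balanced ones~\cite{Guo}. For a general i.i.d.\ environment, renormalisation group calculations single out two as the critical dimension~\cite{Luck,DLu,Fisher,BG}. For weak isotropic disorder they predict a finite diffusion constant, but a speed of order $\lambda/\log(1/\lambda)$ under a force $\lambda$. The rigorous renormalisation schemes of~\cite{BK,SZ} require weak disorder and dimension at least three. The expansions of the speed in~\cite{Sabot} let the disorder tend to zero. We know of no published proof that the planar mobility vanishes.

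We prove that it vanishes whenever the walk is diffusive and the model is regular in the statistical sense, however strong the disorder. Two steps separate this from~\eqref{eq:CR}. First, the range of a non-reversible walk must be bounded without heat kernel estimates or an invariant measure. Second, a bound at finite times must be turned into a bound on the limiting speed. We deduce both from the annealed invariance principle alone, with no rate of convergence. A related argument, which needs neither diffusivity nor regularity, shows that Kozlov's method~\cite{Kozlov} (an invariant density together with a sublinear corrector of finite energy) applies to no elliptic i.i.d.\ planar environment other than the balanced ones.

The mobility result has two limitations. The invariance principle is a hypothesis, and among elliptic i.i.d.\ planar laws we know published proofs of it only for balanced ones. What is unconditional is that diffusivity and linear response cannot hold together. Also, we obtain the power $1/2$ of the logarithm, not the predicted power $1$.

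Several ideas have precedents. Comparing a weak field with the fluctuations of the disorder in a box goes back to~\cite{CCFS,AW}; it was used in~\cite{EK} to exclude planar random gradient Gibbs measures. Bounds on a response by the number of revealed variables are familiar in percolation~\cite{SS,DM}. Deriving a Harnack inequality from loops is a standard planar device. For Dirichlet environments, Perrel and Sabot~\cite{PS} used an exact identity to show that recurrence excludes an absolutely continuous invariant measure.

Section~\ref{sec:mat} sets up the model and states the results, and Section~\ref{sec:ex} checks the regularity assumption in three models. The bounds on the range and the speed are proved in Section~\ref{sec:mob}, and the rigidity theorem in Section~\ref{sec:rig}. Section~\ref{sec:ill} illustrates inequality~\eqref{eq:CR} in a medium whose mobility is known.

\section{Material and results}\label{sec:mat}

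\subsection{The planar walk and its speed}

We write $|\cdot|$ for the supremum norm and $B(x,r)=\{y\in\Z^2:|y-x|\le r\}$. The letter $e$ runs over the four vectors $\pm e_1,\pm e_2$. An \emph{elliptic law} is a law $\nu$ on the set of probability vectors $(\zeta(e))_e$ with positive entries. No uniform lower bound is required. The law is \emph{balanced} if $\sum_e\zeta(e)e=0$ for $\nu$-almost every $\zeta$.

The environment $\w=(\w_x)_{x\in\Z^2}$ has law $\P^\nu=\nu^{\otimes\Z^2}$. Under the quenched law $P^\w_y$, the walk $X$ starts at $y$ and steps from $x$ to $x+e$ with probability $\w_x(e)$. Its transition operator is
\[
\Pi u(x)=\sum_e\w_x(e)u(x+e).
\]
The annealed law is $\PP^\nu=\int P_0^\w\,\dd\P^\nu(\w)$. We put $X[m,n]=\{X_m,\dots,X_n\}$ and
\[
R_n=\# X[0,n-1],\qquad \tau_L=\inf\{n:|X_n|>L\}.
\]
By ellipticity, $\tau_L$ is almost surely finite. The \emph{speed} $V(\nu)$ is the essential supremum of $\limsup_n|X_n|/n$ under $\PP^\nu$. A reference elliptic law $\ns$ is fixed, and a star marks the corresponding probabilities and expectations.

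\subsection{The information carried by a path}

The Hellinger distance is given by $H(\nu,\nu')^2=1-\int\sqrt{\dd\nu\,\dd\nu'}$. For a finite stopping time $\sigma$ of the walk, let $d_\sigma(\nu)$ be the total variation distance between the laws of $(X_t)_{t\le\sigma}$ under $\PP^\nu$ and under $\PP^\star$. The next lemma is an integrated form of the bound of $I_n$ by the range.

\begin{lemm}\label{lem:info}
For every $m\ge0$,
\[
d_\sigma(\nu)\le\PP^\star(R_\sigma>m)+\sqrt{2m}\,H(\nu,\ns).
\]
\end{lemm}

\begin{proof}
We may take $m$ to be an integer. The annealed walk can be built from an i.i.d.\ sequence $(\zeta_j)$ with law $\nu$ and an independent sequence of uniform variables. The $j$th distinct site visited receives the vector $\zeta_j$, and the uniform variables select the steps. The total variation distance between $\nu^{\otimes m}$ and $(\ns)^{\otimes m}$ is at most $\sqrt2$ times their Hellinger distance, hence at most $\sqrt{2m}\,H(\nu,\ns)$. Couple the first $m$ vectors optimally and use the same uniform variables. If these vectors agree and $R_\sigma\le m$ for the $\ns$-walk, the two paths agree up to time $\sigma$.
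\end{proof}

\subsection{Assumptions}

\begin{assu}[Brownian scaling limit]\label{ass:BM}
There is a non-decreasing function $D:[1,\infty)\to[1,\infty)$ with the following property. With $a(r)=\lceil r^2/D(r)\rceil$, the linearly interpolated process $(r^{-1}X_{a(r)t})_{t\ge0}$ converges in law under $\PP^\star$, as the integer $r$ tends to infinity, to a centred Brownian motion with non-singular covariance.
\end{assu}

We call $\ns$ \emph{diffusive} if this holds with $D\equiv1$. An unbounded $D$ allows for superdiffusive corrections. Since $|X_n|\le n$, the assumption forces $a(r)/r\to\infty$.

\begin{assu}[Regular model]\label{ass:reg}
The elliptic laws $(\nu_\theta)_{\theta\in\Theta}$, with $\Theta\subset\R^k$, satisfy $\nu_{\ts}=\ns$ and $H(\nu_\theta,\ns)=O(|\theta-\ts|)$ as $\theta\to\ts$.
\end{assu}

Assumption~\ref{ass:reg} concerns one site only. It is weaker than differentiability in quadratic mean.

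\subsection{Results}

\begin{theo}[Range and information]\label{th:range}
Under Assumption~\ref{ass:BM}, the variables $R_{\tau_L}(\log L)/L^2$, $L\ge2$, are tight under $\PP^\star$. Consequently $d_{\tau_L}(\nu_L)\to0$ for all elliptic laws $\nu_L$ such that $H(\nu_L,\ns)=o(\sqrt{\log L}/L)$.
\end{theo}

\begin{theo}[Speed]\label{th:speed}
Under Assumption~\ref{ass:BM}, there are $C<\infty$ and $h_0>0$ such that, for $0<h\le h_0$ and every elliptic law $\nu$ with $H(\nu,\ns)\le h$,
\[
V(\nu)\le C\,\frac{h\,D(L_h)}{\sqrt{\log(1/h)}},\qquad\text{where } L_h=\frac{\sqrt{\log(1/h)}}{h}.
\]
\end{theo}

Since $\log L_h\sim\log(1/h)$, the next statement follows at once.

\begin{coro}[Zero mobility]\label{cor:mob}
Let Assumption~\ref{ass:reg} hold. If $\ns$ is diffusive, then
\[
V(\nu_\theta)=O\bigg(\frac{|\theta-\ts|}{\sqrt{\log(1/|\theta-\ts|)}}\bigg)\qquad\text{as }\theta\to\ts .
\]
More generally, $V(\nu_\theta)=o(|\theta-\ts|)$ if Assumption~\ref{ass:BM} holds with $D(r)=o(\sqrt{\log r})$. In particular, no regular planar model has both a diffusive walk and a non-zero mobility at $\ts$.
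\end{coro}

\begin{rema}
The threshold $\sqrt{\log r}$ is also the growth rate of the diffusivity of a Brownian particle in the curl of the planar Gaussian free field~\cite{CHT,ABK}. That medium lies outside our setting. It is incompressible, so its mobility equals one.
\end{rema}

The last result uses neither assumption. Let $S_x\w=(\w_{x+y})_{y\in\Z^2}$ denote the shifted environment.

\begin{theo}[Rigidity]\label{th:rig}
Let $\nu$ be an elliptic law. Suppose that the chain $(S_{X_n}\w)_{n\ge0}$ has an invariant probability $\Q\ll\P^\nu$. Suppose also that there is a measurable map $(\w,x)\mapsto\Phi(\w,x)\in\R^2$ such that
\begin{itemize}
\item[i)] $\Phi(\w,x+y)=\Phi(\w,x)+\Phi(S_x\w,y)$ almost surely, for all $x,y\in\Z^2$;
\item[ii)] $\sum_e\w_0(e)\Phi(\w,e)=0$ almost surely;
\item[iii)] $\int\sum_e\w_0(e)|\Phi(\w,e)|^2\,\dd\Q(\w)<\infty$;
\item[iv)] $L^{-1}\max_{|x|\le L}|\Phi(\w,x)-x|\to0$ in $\P^\nu$-probability.
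\end{itemize}
Then $\nu$ is balanced.
\end{theo}

For balanced laws one may take $\Phi(\w,x)=x$, and an invariant probability is constructed in~\cite{Lawler,GZ}.

\section{Examples}\label{sec:ex}

We check Assumption~\ref{ass:reg} in three models. In each of them, Corollary~\ref{cor:mob} applies at every parameter value where the walk is diffusive.

\subsection{Environment with fixed finite support}

\begin{exam}
Let $\nu_p=\sum_{i=1}^mp_i\delta_{\zeta_i}$, where the $\zeta_i$ are fixed distinct probability vectors with positive entries and all the weights $p_i^\star$ are positive.
\end{exam}

Here $2H(\nu_p,\ns)^2=\sum_i(\sqrt{p_i}-\sqrt{p_i^\star})^2\le\sum_i(p_i-p^\star_i)^2/p_i^\star$.

\subsection{Environment under an external force}

\begin{exam}
Let $(\eta_e)_e$ be independent real variables with a density $f$ such that $\sqrt f$ has a square integrable weak derivative. For $\lambda\in\R^2$, let $\nu_\lambda$ be the law of the probability vector proportional to $(\exp(\eta_e+\lambda\cdot e))_e$.
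\end{exam}

We have $\|\sqrt f(\cdot-t)-\sqrt f\|_2\le|t|\,\|(\sqrt f)'\|_2$. Moreover $H^2$ is subadditive over products and does not increase under measurable maps. Assumption~\ref{ass:reg} follows.

Some regularity is necessary. If the $\eta_e$ are all zero, the $\nu_\lambda$ are distinct Dirac masses and the speed is of order $|\lambda|$.

\subsection{Environment with Dirichlet distribution}

\begin{exam}
Let $\nu_\alpha$ be the Dirichlet law with positive weights $\alpha=(\alpha_e)_e$ and normalising constant $\mathrm B(\alpha)=\prod_e\Gamma(\alpha_e)/\Gamma(\sum_e\alpha_e)$.
\end{exam}

Now $H(\nu_\alpha,\ns)^2=1-\mathrm B((\alpha+\alpha^\star)/2)/\sqrt{\mathrm B(\alpha)\mathrm B(\alpha^\star)}$. This is a smooth non-negative function of $\alpha$ that vanishes at $\alpha^\star$, so it is $O(|\alpha-\alpha^\star|^2)$.

\section{Vanishing of the mobility}\label{sec:mob}

We first show that most annuli contain a circuit from which the quenched walk makes loops with probability bounded below. Such circuits are used twice. Around one point and at many scales, they make the point hard to hit. At one scale and in many places, they slow the walk down.

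\subsection{Quenched circuits from the annealed limit}

A set \emph{separates} two subsets of $\Z^2$ if it meets every nearest neighbour path from one to the other. For positive integers $r$ and $a$, put
\[
A_r=\{y:3r\le|y|\le5r\},\qquad A_r^+=\{y:r<|y|<8r\}.
\]
Let $\mathcal E_{r,a}$ be the event that $X[0,3a]\subset A_r^+$ and that $X[a,3a]$ separates $A_r$ from $\Z^2\setminus A_r^+$.

\begin{defi}
For $c>0$, the origin is $(r,a,c)$-good if the set
\[
\Gamma=\{y\in A_r:P_y^\w(\mathcal E_{r,a})\ge c\}
\]
separates $B(0,r)$ from $\{y:|y|\ge8r\}$. A site $x$ is good if the origin is good for $S_x\w$.
\end{defi}

Goodness of $x$ depends only on the environment in $x+A_r^+$.

\begin{lemm}\label{lem:circ}
Under Assumption~\ref{ass:BM}, for every $\eps>0$ there are $c>0$ and integers $N,r_0$ with the following property. If $r\ge r_0$ and $\nu$ is an elliptic law with $d_{4Na(r)}(\nu)\le\eps$, then the origin is $(r,a(r),c)$-good with $\P^\nu$-probability at least $1-3\eps$.
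\end{lemm}

\begin{proof}
By a loop we mean a closed piece of a curve with non-zero winding number around $0$. Choose a smooth curve $\gamma:[0,4]\to\{z\in\R^2:1<|z|<8\}$ such that
\begin{itemize}
\item during $[0,1]$ it stays in $\{3<|z|<5\}$ and makes a loop;
\item during $[2,3]$ it makes a loop in $\{1<|z|<3\}$ and a loop in $\{5<|z|<8\}$.
\end{itemize}
Let each of the three loops be closed by a transversal self-crossing. Then all curves in some open uniform ball $O$ around $\gamma$ stay in $\{1<|z|<8\}$ and have the two listed properties.

Let $W$ be the limiting Brownian motion. The centred planar Gaussian walk $(W_{4j})_j$ visits every neighbourhood of $\gamma(0)$ infinitely often. When $W_{4j}$ is close enough to $\gamma(0)$, the conditional probability that $(W_{4j+t})_{t\le4}\in O$ is bounded below, by the support theorem. Hence almost surely one of these pieces lies in $O$. Choose $N$ such that this happens for some $j<N$ with probability greater than $1-\eps$.

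Write $a=a(r)$, and let $\mathcal F_j$ be the event that $(r^{-1}X_{a(4j+t)})_{t\le4}\in O$. By the portmanteau theorem, $\PP^\star(\bigcup_{j<N}\mathcal F_j)\ge1-\eps$ for $r\ge r_0$. Therefore
\begin{equation}\label{eq:F}
\PP^\nu\Big(\bigcup_{j<N}\mathcal F_j\Big)\ge1-2\eps.
\end{equation}

Put $c=\eps/N$ and fix an environment in which the origin is not good. Two lattice paths that meet as plane curves share a vertex. So on $\mathcal F_j$ the set $X[4ja,(4j+1)a]\subset A_r$ separates $B(0,r)$ from $\{|y|\ge8r\}$, and it cannot be contained in $\Gamma$. Let $\sigma_j$ be the first time $t\ge4ja$ with $X_t\in A_r\setminus\Gamma$. On $\mathcal F_j$ we have $\sigma_j\le(4j+1)a$, and hence
\[
[(4j+2)a,(4j+3)a]\subset[\sigma_j+a,\sigma_j+3a],\qquad \sigma_j+3a\le(4j+4)a .
\]
Thus the path after $\sigma_j$ realises $\mathcal E_{r,a}$. The strong Markov property and the definition of $\Gamma$ give $P_0^\w(\mathcal F_j)\le c$. The left side of~\eqref{eq:F} is therefore at most $\P^\nu(0\text{ is good})+Nc$, which proves the lemma.
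\end{proof}

\subsection{A Harnack inequality along a circuit}

\begin{lemm}\label{lem:har}
Suppose that the origin is $(r,a,c)$-good. Let $s\in(0,1)$ satisfy $s^a\ge\ee^{-1}$, and put $b=c\,\ee^{-3}$. If $u\ge0$ satisfies $u=s\Pi u$ on $A_r^+$, then for every $y\in\Gamma$,
\[
u(y)\ge E_y^\w\big[s^au(X_a);\,X[0,a]\subset A_r^+\big]\ge b\max_{A_r}u .
\]
\end{lemm}

\begin{proof}
Let $\eta$ be the exit time from $A_r^+$. The process $Y_t=s^{t\wedge\eta}u(X_{t\wedge\eta})$ is a non-negative martingale, which gives the first inequality.

For the second, assume that $M=\max_{A_r}u>0$. Each $z\in A_r^+$ with $u(z)>0$ has a neighbour where $u$ is strictly larger, because $\Pi u(z)=u(z)/s$. Hence there is a path from $A_r$ to $\Z^2\setminus A_r^+$ along which $u\ge M$. Let $\sigma$ be the first time $t\ge a$ at which the walk is on this path. On $\mathcal E_{r,a}$ we have $\sigma\le3a<\eta$. Optional stopping yields
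\[
E_y^\w[Y_a;\,a<\eta]=E_y^\w[Y_{\sigma\wedge3a};\,a<\eta]\ge s^{3a}M\,P_y^\w(\mathcal E_{r,a})\ge bM.\qedhere
\]
\end{proof}

\subsection{Proof of the bound on the range}

We shall prove that, for large $L$,
\begin{equation}\label{eq:range}
\EE^\star\big[R_{\tau_L}\,\ee^{-\tau_L/a(L)}\big]\le\frac{CL^2}{\log L}.
\end{equation}
Since $\tau_L/a(L)$ is tight by Assumption~\ref{ass:BM}, this gives the first claim of Theorem~\ref{th:range}. The second then follows from Lemma~\ref{lem:info}.

\paragraph{A change of measure.}
Assumption~\ref{ass:BM} gives no control on the mean exit time, so we penalise long paths. Write $\Lambda=B(0,L)$, $\tau=\tau_L$, $s=\ee^{-1/a(L)}$ and $\varphi(y)=E_y^\w[s^\tau]$. Then $\varphi>0$, and $\varphi=s\Pi\varphi$ on $\Lambda$. Let $\tilde P_y$ be the law of the chain stopped at $\tau$ with transition probabilities $s\,\w_x(e)\varphi(x+e)/\varphi(x)$. Its density with respect to $P_y^\w$, on paths up to time $\tau$, is $s^\tau/\varphi(y)$. This chain is elliptic and leaves $\Lambda$ almost surely. Moreover
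\begin{equation}\label{eq:time}
\varphi(0)\,\tilde E_0[\tau]=E_0^\w[\tau s^\tau]\le a(L).
\end{equation}

Take $c$ and $r_0$ from Lemma~\ref{lem:circ} with $\eps=1/6$. Let $\mathcal S$ be the set of powers of $8$ in $[r_0,\sqrt L/8]$. Its cardinality $K$ is of order $\log L$. For $r\in\mathcal S$ and large $L$ we have $a(r)\le r^2\le L\le a(L)$, so that $s^{a(r)}\ge\ee^{-1}$.

\paragraph{One scale.}
Fix $x$ with $\sqrt L<|x|\le L-\sqrt L$, and define
\[
p(r)=\tilde P_0\big(X\text{ hits }B(x,r)\text{ before }\tau\big),\qquad
g_{x,r}(y)=\tilde E_y\big[\#\{t<\tau:X_t\in x+A_r^+\}\big].
\]
We claim that if $r\in\mathcal S$ and $x$ is $(r,a(r),c)$-good, then
\begin{equation}\label{eq:one}
\frac1{p(r)}-\frac1{p(8r)}\ge\frac{b^3\,a(r)}{g_{x,r}(0)} .
\end{equation}
This plays the role of the Nash-Williams inequality for our non-reversible chain.

Let $\Gamma\subset x+A_r$ be the separating set. Let $f(y)$ be the $\tilde P_y$-probability of not hitting $B(x,r)$ before $\tau$, and put $q=\max_\Gamma f>0$. Both $\varphi$ and $f\varphi$ solve $u=s\Pi u$ on $x+A_r^+$. For $y,y'\in\Gamma$, two applications of Lemma~\ref{lem:har} give
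\[
f(y)\varphi(y)\ge b\,f(y')\varphi(y')\ge b^2f(y')\varphi(y).
\]
Hence $\min_\Gamma f\ge b^2q$. The same lemma, applied to $\varphi$, shows that
\[
\tilde P_y\big(X[0,a(r)]\subset x+A_r^+\big)\ge b\qquad\text{for }y\in\Gamma .
\]
So from $y\in\Gamma$, the mean time spent in $x+A_r^+$ before hitting $B(x,r)$ is at least $b\,a(r)$. With probability at least $1-q$ the chain does hit $B(x,r)$, and it must then return to $\Gamma$ in order to leave $\Lambda$. Therefore
\[
\min_\Gamma g_{x,r}\ge b\,a(r)+(1-q)\min_\Gamma g_{x,r},\qquad\text{that is,}\qquad\min_\Gamma g_{x,r}\ge b\,a(r)/q .
\]

Let $p_\Gamma$ be the $\tilde P_0$-probability of hitting $\Gamma$ before $\tau$. Since $0\notin B(x,8r)$, the chain must meet $\Gamma$ before $B(x,r)$. The strong Markov property gives
\[
p(r)\le p_\Gamma\le p(8r),\qquad p_\Gamma-p(r)\ge p_\Gamma\,b^2q,\qquad g_{x,r}(0)\ge p_\Gamma\,b\,a(r)/q .
\]
It follows that
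\[
\frac1{p(r)}-\frac1{p(8r)}\ge\frac{p_\Gamma-p(r)}{p_\Gamma^2}\ge\frac{b^2q}{p_\Gamma}\ge\frac{b^3a(r)}{g_{x,r}(0)},
\]
which is~\eqref{eq:one}.

\paragraph{Summation over scales and sites.}
Call $x\in\Lambda$ \emph{typical} if $\sqrt L<|x|\le L-\sqrt L$ and $x$ is good for at least $K/4$ scales $r\in\mathcal S$. The annuli $x+A_r^+$, $r\in\mathcal S$, are disjoint. The scales are thus good independently, each with probability at least $1/2$. By Hoeffding's inequality, the number $U$ of non-typical sites of $\Lambda$ satisfies
\[
\E^\star[U]\le C\big(L^{3/2}+L^2\ee^{-K/8}\big)=o(L^2/\log L).
\]

For a typical $x$, sum~\eqref{eq:one} over the good scales. Since $p$ is non-decreasing, the left sides add up to at most $1/p(0)$. The inequality between harmonic and arithmetic means then gives
\[
\tilde P_0(X\text{ hits }x\text{ before }\tau)=p(0)\le\frac{16}{b^3K^2}\sum_{r\in\mathcal S}\frac{g_{x,r}(0)}{a(r)} .
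\]
Now $\sum_xg_{x,r}(0)\le256\,r^2\,\tilde E_0[\tau]$ and $r^2/a(r)\le D(r)\le D(L)$. Summing over $x$, we obtain
\[
\tilde E_0[R_\tau]\le U+\frac{C\,D(L)}K\,\tilde E_0[\tau].
\]
Multiply by $\varphi(0)\le1$, and use~\eqref{eq:time} together with $D(L)a(L)\le2L^2$. This yields $E_0^\w[R_\tau s^\tau]\le U+2CL^2/K$. Taking expectations proves~\eqref{eq:range}.\qed

\subsection{A finite-size bound on the speed}

\begin{lemm}\label{lem:fs}
There is a universal $\eps_0>0$ with the following property. If $\nu$ is elliptic and the origin is $(r,a,c)$-good with $\P^\nu$-probability at least $1-\eps_0$, then $V(\nu)\le18\,r/(ca)$.
\end{lemm}

\begin{proof}
Join two points of $r\Z^2$ when their distance is at most $9r$. In this graph there are at most $361^k$ self-avoiding paths from $0$ with $k$ vertices. If at least half of the vertices of such a path are not good, then at least $k/512$ of these are congruent modulo $16r$, and their annuli are disjoint. The probability that such a path exists is thus at most $361^k\,2^k\eps_0^{k/512}$. This is summable for $\eps_0=1000^{-512}$. Hence almost surely there is $k_0$ such that every self-avoiding path from $0$ with $k\ge k_0$ vertices has at least $k/2$ good ones. Fix such an environment.

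Put $\sigma_0=0$ and $z_0=0$. Let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $|X_t-z_i|\ge8r$. Let $z_{i+1}$ be a point of $r\Z^2$ nearest to $X_{\sigma_{i+1}}$, chosen by a fixed rule. Then $(z_i)$ is a path in our graph. Let $J_i$ be the number of indices $j<i$ such that $z_j$ is good. Erasing the loops of $(z_0,\dots,z_{i-1})$ shows that
\begin{equation}\label{eq:J}
|z_{i-1}|\le9r\max(2J_i,k_0).
\end{equation}
The walk leaves every finite set, so $J_i\to\infty$.

If $z_j$ is good, the walk meets the corresponding set $\Gamma$ between $\sigma_j$ and $\sigma_{j+1}$. From there it stays in $z_j+A_r^+$ for $a$ steps with probability at least $c$. So, given the path up to $\sigma_j$, we have $\sigma_{j+1}-\sigma_j\ge a$ with probability at least $c$. The strong law for bounded martingale differences, applied along the good indices, gives $\liminf_i\sigma_i/J_i\ge ca$. Finally, if $\sigma_i\le n<\sigma_{i+1}$, then $|X_n|\le|z_{i-1}|+17r$. Together with~\eqref{eq:J}, this gives $\limsup_n|X_n|/n\le18r/(ca)$.
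\end{proof}

\subsection{Proof of the bound on the speed}

Let $\eps=\eps_0/3$, and take $c,N,r_0$ from Lemma~\ref{lem:circ}. By Assumption~\ref{ass:BM}, there is an integer $k$ such that $\PP^\star(\tau_{kr}\le4Na(r))\le\eps/4$ for large $r$. Theorem~\ref{th:range} then provides $M$ such that, for large $r$,
\[
\PP^\star\big(R_{4Na(r)}>Mr^2/\log r\big)\le\eps/2 .
\]
Fix $\delta\in(0,1)$ with $2\delta\sqrt M\le\eps/2$, and choose $r=\lfloor\delta L_h\rfloor$. For small $h$, this scale is large and $\log r\ge\frac12\log(1/h)$. If $H(\nu,\ns)\le h$, Lemma~\ref{lem:info} gives
\[
d_{4Na(r)}(\nu)\le\frac\eps2+hr\sqrt{\frac{2M}{\log r}}\le\frac\eps2+2\delta\sqrt M\le\eps .
\]
By Lemma~\ref{lem:circ}, the origin is $(r,a(r),c)$-good with $\P^\nu$-probability at least $1-\eps_0$. Lemma~\ref{lem:fs} now yields
\[
V(\nu)\le\frac{18\,r}{c\,a(r)}\le\frac{18\,D(r)}{c\,r}\le C\,\frac{D(L_h)}{L_h}.
\]
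This is Theorem~\ref{th:speed}.\qed

\section{Harmonic coordinates}\label{sec:rig}

We prove Theorem~\ref{th:rig} by evaluating in two ways the response of the quenched mean position to a resampling of single sites. A Cram\'er-Rao argument shows that this response is negligible in the plane. The ergodic theorem shows that it is not, unless $\Phi$ stays harmonic after every resampling.

Write $\P=\P^\nu$ and $\nabla_eu(y)=u(y+e)-u(y)$, and put $M_L=\max_{|x|\le L+1}|\Phi(\w,x)-x|$. By i) and ii), $\Phi(\w,\cdot)$ vanishes at $0$ and is harmonic on $\Z^2$. We use Kozlov's lemma~\cite{Kozlov}: $\Q$ is equivalent to $\P$, and the chain $(S_{X_n}\w)$ started from $\Q$ is ergodic. It needs only ellipticity, which makes the set $\{\dd\Q/\dd\P>0\}$ and the invariant sets of the chain invariant under shifts.

\subsection{Energy and resampling}

Let $\Lambda=B(0,L)$ with $L\ge2$, and now put $s=1-L^{-2}$. Let $T$ be an independent integer variable with $P(T\ge t)=s^t$ for $t\ge0$. Define $\rho=T\wedge\tau_L$ and
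\[
G(y)=\sum_{t\ge0}s^{t+1}P_0^\w(X_t=y,\ t<\tau_L).
\]
This is the mean number of steps made from $y$ before $\rho$, so $\sum_yG(y)=E_0^\w[\rho]\le L^2$.

\begin{lemm}\label{lem:en}
If $|f|\le M$ on $B(0,L+1)$ and $w(y)=E_y^\w[f(X_\rho)]$, then
\[
\sum_{y\in\Lambda}G(y)\sum_e\w_y(e)|\nabla_ew(y)|\le3ML .
\]
\end{lemm}

\begin{proof}
On $\Lambda$ we have $w=(1-s)f+s\Pi w$. Hence $|\Pi w-w|\le2M(1-s)/s\le3M/L^2$. Also
\[
\sum_e\w_y(e)(\nabla_ew(y))^2=\big(\Pi(w^2)-w^2\big)(y)-2w(y)(\Pi w-w)(y).
\]
Multiply by $G(y)$ and sum over $y$. The first term gives $E_0^\w[w(X_\rho)^2]-w(0)^2\le M^2$, and the second gives at most $6M^2$. The Cauchy-Schwarz inequality concludes the proof.
\end{proof}

Let $u(y)=E_y^\w[X_\rho\cdot e_1]$ and $\Phi_1=\Phi\cdot e_1$. Since $\Phi_1$ is harmonic, $u-\Phi_1$ is the function $w$ associated with $f(x)=x\cdot e_1-\Phi_1(\w,x)$. So Lemma~\ref{lem:en} applies to $u$ with $M=L+1$, and to $u-\Phi_1$ with $M=M_L$. Moreover $|u(0)|\le\min(M_L,L+1)$, and iv) gives
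\begin{equation}\label{eq:small}
\E[u(0)^2]=o(L^2).
\end{equation}

For $y\in\Lambda$, let $\w^{y,\zeta}$ be the environment in which $\w_y$ is replaced by $\zeta$. Let $u^{y,\zeta}$ and $G^{y,\zeta}$ be the corresponding functions. Subtracting the linear equations for $u^{y,\zeta}$ and $u$, we find
\begin{equation}\label{eq:res}
u^{y,\zeta}(0)-u(0)=G^{y,\zeta}(y)\sum_e\big(\zeta(e)-\w_y(e)\big)\nabla_eu(y).
\end{equation}
Let $T_y$ be the hitting time of $y$ and $q_e=1-sE^\w_{y+e}[s^{T_y};T_y<\tau_L]>0$. Decomposing the path at its visits to $y$ gives
\[
G(y)=\frac{s\,E_0^\w[s^{T_y};T_y<\tau_L]}{\sum_e\w_y(e)q_e}.
\]
Neither the numerator nor $q_e$ depends on $\w_y$. Therefore, if all entries of $\w_y$ and $\zeta$ are at least $\kappa$,
\begin{equation}\label{eq:ratio}
\kappa\,G(y)\le G^{y,\zeta}(y)\le\kappa^{-1}G(y).
\end{equation}

\subsection{Proof of rigidity}

Define
\[
\Delta(\w,\zeta)=\sum_e\zeta(e)\Phi_1(\w,e)=\sum_e\big(\zeta(e)-\w_0(e)\big)\Phi_1(\w,e).
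\]
We claim that $\Delta=0$ almost everywhere for $\P\otimes\nu$. Suppose not. Choose $\kappa>0$ such that $\Delta$ is not almost everywhere zero on the set $\mathcal K$ where all entries of $\w_0$ and $\zeta$ are at least $\kappa$. By iii), $\Delta\1_{\mathcal K}$ is integrable for $\Q\otimes\nu$.

Condition $\mathrm{sign}(\Delta)\1_{\mathcal K}$ on $\zeta$ and on the environment in a large box. By martingale and dominated convergence, we obtain a function $F(\w,\zeta)$ with three properties. It depends on finitely many sites, it satisfies $|F|\le\1_{\mathcal K}$, and
\[
\psi(\w)=\int\big[\kappa\,(F\Delta)_+-\kappa^{-1}(F\Delta)_-\big](\w,\zeta)\,\dd\nu(\zeta)
\]
has mean $m=\int\psi\,\dd\Q>0$. The response that we evaluate is
\[
Z_L=\frac1{L^2}\sum_{y\in\Lambda}\int F(S_y\w,\zeta)\,\big(u^{y,\zeta}(0)-u(0)\big)\,\dd\nu(\zeta).
\]

\paragraph{Upper bound.}
Exchanging $\w_y$ and $\zeta$ preserves $\P\otimes\nu$. Hence
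\[
\E[Z_L]=\frac1{L^2}\,\E\Big[u(0)\sum_{y\in\Lambda}\xi(S_y\w)\Big],\qquad
\xi(\w)=\int\big[F(\w^{0,\zeta},\w_0)-F(\w,\zeta)\big]\dd\nu(\zeta).
\]
The function $\xi$ is bounded, centred, and depends on finitely many sites. The sum over $\Lambda$, which plays the role of a score, thus has variance $O(L^2)$. This is where the dimension matters. By the Cauchy-Schwarz inequality and~\eqref{eq:small}, $\E[Z_L]\to0$.

\paragraph{Lower bound.}
On $\mathcal K$ we have $|\zeta(e)-\w_0(e)|\le\w_0(e)/\kappa$. So~\eqref{eq:res}, \eqref{eq:ratio} and Lemma~\ref{lem:en} give $|Z_L|\le6\kappa^{-2}$. Writing $u=\Phi_1+(u-\Phi_1)$ in~\eqref{eq:res}, they also give
\[
Z_L\ge\frac1{L^2}\,E_0^\w\Big[\sum_{t<\rho}\psi(S_{X_t}\w)\Big]-\frac{3M_L}{\kappa^2L}.
\]
When $\w$ has law $\Q$, the ergodic theorem and uniform integrability show that $\max_{k\le n}|\sum_{t<k}\psi(S_{X_t}\w)-km|$ has mean $o(n)$. Since $\rho\le T$, and $T$ is independent with mean at most $L^2$, we obtain
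\begin{equation}\label{eq:low}
Z_L\ge m\,L^{-2}E_0^\w[\rho]-o(1).
\end{equation}
The error tends to zero in $\Q$-probability, hence in $\P$-probability.

Still under $\Q$, the martingale $\Phi(\w,X_t)$ has second moment at most $Ct$, by iii). If $M_L\le L/2$, then $|\Phi(\w,X_{\tau_L})|\ge L/2$. By Doob's inequality, the event $\{\tau_L\le\delta L^2\}$ has probability at most $4C\delta+o(1)$. Taking $\delta$ small shows that the $\Q$-mean of $L^{-2}E_0^\w[\rho]$ stays away from zero. These variables lie in $[0,1]$ and $\Q\ll\P$, so their $\P$-mean also stays away from zero. As $Z_L$ is bounded, \eqref{eq:low} gives $\liminf_L\E[Z_L]>0$. This contradicts the upper bound and proves the claim.

\paragraph{Conclusion.}
The same argument applies to the second coordinate of $\Phi$. By i) and stationarity, for $\nu$-almost every $\zeta$ we have, almost surely,
\[
\sum_e\zeta(e)\big(\Phi(\w,x+e)-\Phi(\w,x)\big)=0\qquad\text{for all }x\in\Z^2 .
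\]
Sum over $x\in\Lambda$. The contributions of $\Phi(\w,x)-x$ telescope, which leaves
\[
(2L+1)^2\,\Big|\sum_e\zeta(e)e\Big|\le2(2L+1)M_L .
\]
Letting $L\to\infty$ and using iv), we find $\sum_e\zeta(e)e=0$.\qed

\section{Illustration in an incompressible medium}\label{sec:ill}

When a conservation law fixes the mobility, inequality~\eqref{eq:CR} bounds the displacement from below instead. This offers a test of its accuracy.

In the randomly oriented Manhattan lattice, row $j$ and column $i$ of $\Z^2$ carry independent fair signs $U_j$ and $U'_i$. From $(i,j)$ the walk moves to $(i+U_j,j)$ or to $(i,j+U'_i)$, with equal probabilities. Its mean square displacement is predicted to grow like $n^{4/3}$. Ledger, T\'oth and Valk\'o~\cite{LTV} proved bounds on its Laplace transform that correspond to the exponents $5/4$ and $3/2$; see also~\cite{BP}.

\begin{prop}
For this walk, $m_n=\EE[\max_{t\le n}|X_t|^2]\ge(n^2/12)^{2/3}$ for all $n\ge1$.
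\end{prop}

\begin{proof}
Give the row signs mean $\theta$. The transition matrix is doubly stochastic, so the environment seen from the walk is stationary and $\EE^\theta[X_n\cdot e_1]=n\theta/2$. Let $\mathcal J$ be the set of rows along which one of the first $n$ steps is made. The likelihood ratio of the path with respect to $\theta=0$ is $\prod_{j\in\mathcal J}(1+\theta U_j)$. Differentiating at $0$ gives
\[
\frac n2=\EE\Big[(X_n\cdot e_1)\sum_{j\in\mathcal J}U_j\Big].
\]
The score $\sum_{j\in\mathcal J}U_j$ is a martingale in $n$, with second moment $\EE[\#\mathcal J]\le3\sqrt{m_n}$. The Cauchy-Schwarz inequality yields $n^2/4\le3m_n^{3/2}$.
\end{proof}

In this model the Cram\'er-Rao inequality thus gives the predicted exponent, as a lower bound for the running maximum.

\end{document}
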